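# Facility Location with Noisy Samples: The Sharp Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with samples, clients are drawn from unknown distributions, and the algorithm sees one sample from each distribution in advance. A recent randomized algorithm is $O(\log\ell/\log\log\ell)$-competitive when the samples contain $\ell$ units of adversarial or distributional noise. We determine the leading constant and replace $\ell$ by a finer error measure. For every $\varepsilon>0$, we give a deterministic algorithm with ratio $(1+\varepsilon)\ln\sigma/\ln\ln\sigma+O_\varepsilon(1)$ for arbitrary opening costs. The error $\sigma$ is unknown to the algorithm. It is at most $\ell+3$, and it can be constant when $\ell$ is linear in the number of clients. The leading constant $1$ is optimal even for randomized algorithms. When a bound $\ell$ on the noise is known, we show that the optimal deterministic ratio is
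$$\frac{\ln\ell}{\ln\ln\ell-\ln\ln\ln\ell-\ln 2+o(1)}.$$

## 1 Introduction

Clustering a growing dataset requires decisions before all the data is available. Online facility location (Meyerson, 2001) is a standard model of this task. Each arriving client must be connected to an open facility, and the algorithm pays for the facilities and the connections. The optimal competitive ratio for $n$ clients is $\Theta(\log n/\log\log n)$ (Fotakis, 2008).

Past data can remove this dependence on $n$. For independent clients and uniform opening costs, one sample per distribution gives a constant ratio (Gupta et al., 2024). The paper *Learning-Augmented Facility Location with Samples* (Anonymous, 2026) allows the samples to be noisy. Its main theorem gives a randomized $O(\log\ell/\log\log\ell)$-competitive algorithm. Here $\ell$ is either the number of corrupted samples or the summed $\ell_1$ distance between the sampled and true distributions.

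That bound has the right order in $\ell$, but it leaves two questions. The first is its leading constant, which to our knowledge was unknown even without samples. The second is whether $\ell$ measures the right thing. Moving every sample slightly makes $\ell=n$, and the guarantee is then no better than having no sample. We address both questions with one algorithm.

**Our Contributions.**

- **Sharp Algorithm.** We give a deterministic polynomial-time algorithm, SCALED-DUAL, with leading constant $1+\varepsilon$ (Theorem 3.1). It needs no knowledge of the noise. The adversary may see both the sample and the realized input before choosing the corruptions and the arrival order.
- **Finer Error Measure.** The guarantee depends on an error $\sigma\le\ell+3$. Constant-factor changes in density, and displacements of total length comparable to the optimum, give $\sigma=O(1)$. In these cases the guarantee improves from as much as $\Theta(\log n/\log\log n)$ to $O(1)$.
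- **Matching Lower Bounds.** No randomized algorithm has leading constant below $1$. For deterministic algorithms with a known error bound, our upper and lower bounds agree in all three terms of the denominator above (Theorems 3.2 and 3.3). These statements also hold for the classical problem without samples, with $n$ in place of $\ell$.

### 1.1 Related Work

**Online facility location.** Our online rule belongs to the primal-dual family of Jain & Vazirani (2001), Fotakis (2007), and Nagarajan & Williamson (2013). As in Fotakis (2008), a client stops contributing once it has helped to pay for a facility. Scaling opening costs against distances is a familiar offline technique (Charikar & Guha, 1999). We combine these ingredients with a charging argument over a continuum of distance scales, which avoids constant-factor losses. Our lower bounds refine the tree construction of Fotakis (2008).

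**Learning-augmented algorithms.** We take our overall plan from Anonymous (2026): buy facilities suggested by the sample as the online cost grows, and then bound the remaining cost through the logarithm of a residual service cost. Azar et al. (2022) and Ameli et al. (2025) use related budgeting rules for predicted request sets. The former also measure error by a combination of displacements and outliers.

**Robust sampling.** Hebbar et al. (2026), building on Argue et al. (2022), consider a random $p$-fraction of an adversarial input with $k$ corruptions. They obtain a randomized ratio of $O(\log(k/p)/\log\log(k/p))$. Their analysis compares the sample with the input inside each optimal cluster. We make such a comparison for all solutions simultaneously, using the standard technique of symmetrization. This is what permits the stronger adversary.

**Roadmap.** Section 2 defines the error measure. Section 3 gives the algorithm and its analysis, and Section 4 lists open questions. Appendix A proves two supporting lemmas, and Appendix B proves the lower bounds.

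## 2 Preliminaries

Let $(V,d)$ be a finite metric space with candidate facilities $\mathcal F\subseteq V$ and opening costs $c_f\ge1$. Write $c(F)=\sum_{f\in F}c_f$, $d(v,\varnothing)=\infty$, and
$$\mathrm{OPT}(Y)=\min_{F\subseteq\mathcal F}\Big\{c(F)+\sum_{v\in Y}d(v,F)\Big\}.$$
The input $X$ consists of $n\ge 1$ independent clients $v^i\sim D_i$. Put $M=\mathbb E[\mathrm{OPT}(X)]\ge1$. The competitive ratio is the algorithm's expected cost divided by $M$.

As in Anonymous (2026), we use the cost of serving one client when $F$ is already open:
$$\kappa(v)=\min_f\{c_f+d(v,f)\},\qquad \kappa_F(v)=\min\{d(v,F),\kappa(v)\}.$$
Both functions are $1$-Lipschitz. For a function $h$ and a measure $\nu$ on $V$, write $h(\nu)=\sum_u\nu(u)h(u)$. We regard multisets as counting measures. Let $\lambda(s)=\ln s/\ln\ln s$ for $s\ge16$, and $\lambda(s)=\lambda(16)$ for smaller $s$.

**General Noise.** A raw sample $\tilde X$ consists of independent draws from finitely many distributions $\hat D_j$. A draw may also return no point. The algorithm sees a corrupted multiset $\hat X$. We assume nothing else about the joint distribution of $X,\tilde X,\hat X$, and the arrival order may depend on all three.

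Let $\mu=\sum_iD_i$ and $\hat\mu=\sum_j\hat D_j$. Let $\mathcal H_\tau$ be the set of $1$-Lipschitz functions $h$ with $0\le h\le\min\{\kappa,\tau\}$. The *excess* of $\nu$ over $\nu'$ is
$$\mathrm{ex}(\nu,\nu')=\frac1M\max_{h\in\mathcal H_M}\big(h(\nu)-h(\nu')\big).$$
This is a one-sided version of the bounded-Lipschitz distance. Moving a unit of mass by distance $r$ creates excess at most $\min\{r/M,1\}$. Adding a unit of mass at $u$ creates excess at most $\min\{\kappa(u)/M,1\}$.

Set $\eta=\max\{\mathbb E[\mathrm{ex}(\hat X,\tilde X)],\mathbb E[\mathrm{ex}(\tilde X,\hat X)]\}$. The *sample error* is
$$\sigma=1+\inf_{K,K'>0}\Big\{\mathrm{ex}(\mu,K\hat\mu)+K\big(1+K'+\eta+\mathrm{ex}(\hat\mu,K'\mu)\big)\Big\}.\tag{1}$$
The factors $K,K'$ absorb changes in density, and the other terms account for displacements and outliers. The two models of Anonymous (2026) are the following special cases.

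**Distributional Noise.** Here $\hat X=\tilde X$ and $\sum_i\|D_i-\hat D_i\|_1\le\ell$. Taking $K=K'=1$ gives $\sigma\le3+\|\mu-\hat\mu\|_1\le3+\ell$.

**Adversarial Noise.** Here $\hat D_i=D_i$, and at most $\ell$ samples are replaced. Then $\eta\le\ell$, so again $\sigma\le3+\ell$.

**Further Examples.** The following bounds are also immediate from (1).

1. If $\mu/K\le\hat\mu\le K\mu$ and $\hat X=\tilde X$, then $\sigma\le1+K+K^2$. Already for $K=2$, the error $\ell$ can be $\Omega(n)$.
2. If accurate samples are moved by expected total distance $W$, then $\sigma\le3+W/M$, even if every sample moves.
3. Suppose every point is a candidate facility, costs are uniform, and the optimum opens $k$ facilities on average. Then $\kappa\le M/k$, so $\sigma\le3+\ell/k$ in both models above.
4. Suppose each client of a fixed input is sampled independently with probability $p$, and $k$ samples are then replaced. Taking $K=1/p$ and $K'=p$ gives $\sigma\le2+(k+1)/p$. This is an independent-sampling analogue of the model of Hebbar et al. (2026).

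## 3 Sharp Robust Algorithm for Facility Location

**Theorem 3.1 (Sharp sample robustness).** *Fix an integer $1/\varepsilon\ge4$.* SCALED-DUAL *is deterministic, runs in polynomial time, uses neither $\sigma$ nor $n$, and has competitive ratio at most*
$$(1+O(\varepsilon))\,\lambda(\min\{\sigma,n\})+O_\varepsilon(1).$$

**Theorem 3.2 (Known error bound).** *Given $s\ge\min\{\sigma,n\}$, the parameters of* SCALED-DUAL *can be chosen so that, as $s\to\infty$, its ratio is at most*
$$\frac{\ln s}{\ln\ln s-\ln\ln\ln s-\ln2+o(1)}.$$

**Theorem 3.3 (Lower bounds).** *Consider distributional or adversarial noise of at most $\ell$, with $\ell$ known and all opening costs equal. Every randomized algorithm has ratio at least*
$$\frac{\ln\ell}{\ln\ln\ell+1}-O(1),$$
*and every deterministic algorithm has ratio at least*
$$\frac{\ln\ell}{\ln\ln\ell-\ln\ln\ln\ell-\ln2+o(1)}.$$
*The same bounds hold without samples, with $n$ in place of $\ell$.*

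After describing the algorithm, we bound its cost on every individual run. Probability enters only in Section 3.3.

### 3.1 The SCALED-DUAL Algorithm

**Offline solutions.** For each budget $\tau\in\{1,2,4,\dots\}$, we use a solution for the sample in which every point's cost is capped at $\tau$. It is computed when first needed. When $\tau$ is fixed, write $h_F=\min\{\kappa_F,\tau\}\in\mathcal H_\tau$. The following lemma is proved in Appendix A.

**Lemma 3.4 (Budgeted solution).** *One can compute in deterministic polynomial time a set $S_\tau$ with $c(S_\tau)\le2\tau$ such that $h_{S_\tau}(\hat X)\le6h_G(\hat X)$ whenever $c(G)\le\tau$.*

**Online phase.** The algorithm has parameters $\varepsilon>0$ and $b\ge1$. On arrival, each client $v$ receives a *stretch* $a_v\ge2$ and a *weight* $w_v\ge0$, neither of which changes later. Its bid for facility $f$ is
$$\mathrm{bid}_v(f)=b\,\big(w_v-a_vd(v,f)\big)^+.$$
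We maintain the set $F$ of open facilities and a set $P$ of *pending* clients, both initially empty. Let $\mathrm{slack}(f)=c_f-\sum_{u\in P}\mathrm{bid}_u(f)$. The $t$-th arrival $v=v_t$ is processed as follows.

1. Set
$$w_v=\min\Big\{\kappa_F(v),\ \min_{f\in\mathcal F}\big(a_vd(v,f)+\mathrm{slack}(f)/b\big)\Big\},$$
and add $v$ to $P$.
2. If $w_v=\kappa_F(v)$, serve $v$ in the cheapest way, opening a facility if needed. Otherwise, open a facility $f$ attaining the inner minimum and connect $v$ to it. In this second case, also *retire* every $u\in P$ with $\mathrm{bid}_u(f)>0$: remove it from $P$ and set $f_u=f$.
3. Let $B_t$ be the total cost of line 2 so far, with $B_0=0$. Open every $S_\tau$ with $4\tau\le\varepsilon B_t$.

Line 1 maintains the invariant
$$\sum_{u\in P}\mathrm{bid}_u(f)\le c_f\qquad\text{for all }f\in\mathcal F.\tag{2}$$
The first case of line 2 costs at most $w_v$. In the second case, the connection costs at most $w_v$, and the retired clients' bids for $f$ sum to exactly $c_f$. By a geometric sum, line 3 costs at most $\varepsilon B_n$ overall. The total cost is therefore at most $(1+\varepsilon)B_n$.

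**Parameters.** Let $\mathrm{OPT}_t$ be the optimum for the first $t$ arrivals. The $3$-approximation of Jain & Vazirani (2001) computes a value $U_t\in[\mathrm{OPT}_t,3\mathrm{OPT}_t]$ in deterministic polynomial time. For Theorem 3.1 we use
$$b=1/\varepsilon,\qquad a_{v_t}=\max\big\{8,\ \lceil(B_{t-1}/U_t)^{1-\varepsilon}\rceil\big\}.\tag{3}$$
Only $O(1+\log B_n)$ offline solutions are needed, so the running time is polynomial.

### 3.2 Refined Primal-Dual Guarantee

Fix a run and an optimal solution $F^*$ for $X$. Let $g_v\in F^*$ be the facility serving $v$, and write $d_v^*=d(v,g_v)$ and $C^*=c(F^*)$.

**Lemma 3.5 (Refined primal-dual bound).** *Let $T>0$, and call $v_t$ late if $B_{t-1}\ge T$. Suppose that every late client $v$ finds a set $S$ already open and has $a_v\ge a\ge2$. Let $\theta\in(0,1]$ satisfy*
$$\theta\Big(1+\ln\frac{a-1}{\theta}\Big)\ge1+\frac1b.\tag{4}$$
*Then, for every $s\ge1$,*
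$$B_n\le T+(2b+1)\sum_{v\in X}a_vd_v^*+\theta\ln(abs)\,C^*+5\,\mathrm{OPT}(X)+\frac{\kappa_S(X)}s.$$

The idea is that while $v$ is pending, the distance from $g_v$ to the open facilities falls through an interval of scales. A client with a large charge has either a long interval or a large optimal connection cost. Invariant (2) limits how much the intervals can overlap.

*Proof.* Let $t^*$ be the last step whose client is not late. The earlier steps cost $B_{t^*-1}<T$. From step $t^*$ onward, charge a client $w_v$ when it arrives and $\mathrm{bid}_v(f_v)$ when it retires. These charges cover the rest of $B_n$.

The charged clients fall into three disjoint groups:

- the clients pending just after line 1 of step $t^*$;
- the late clients that never retire;
- the set $\mathcal R$ of late clients that retire.

**Boundary clients.** Any client's charge is at most
$$(b+1)w_v\le2bw_v\le2\,\mathrm{bid}_v(g_v)+2b\,a_vd_v^*.$$
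The clients of the first group are simultaneously pending, as are those of the second. By (2), these two groups together are charged at most $4C^*$ plus the sum of their terms $2b\,a_vd_v^*$.

**Overlap of intervals.** Fix $g\in F^*$ for which $\mathcal R_g=\{v\in\mathcal R:g_v=g\}$ is nonempty, and put $x=c_g/(ab|\mathcal R_g|)$. For $v\in\mathcal R_g$, define a possibly empty open interval and its logarithmic length by
$$I_v=\big(d(v,f_v)+d_v^*,\ w_v-d_v^*\big),\qquad L_v=\int_{I_v}\frac{dr}{r+x}.$$
Since $v$ is late, $w_v\le\kappa_S(v)\le\kappa_S(g)+d_v^*$. Hence $I_v\subseteq(0,\kappa_S(g))$.

Suppose $r\in I_v$. When $v$ becomes pending,
$$d(g,F)\ge d(v,F)-d_v^*\ge w_v-d_v^*>r.$$
Just before $v$ retires, $f_v$ is open, so $d(g,F)<r$. Thus $v$ is pending at the first moment when $d(g,F)\le r$. That moment depends only on $g$ and $r$, so (2) gives
$$\sum_{v\in\mathcal R_g:\ r\in I_v}\mathrm{bid}_v(g)\le c_g.$$
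Integrating against $dr/(r+x)$ yields
$$\sum_{v\in\mathcal R_g}\mathrm{bid}_v(g)L_v\le c_g\ln\Big(1+\frac{\kappa_S(g)}x\Big)\le c_g\ln(abs)+\frac{|\mathcal R_g|\,\kappa_S(g)}s.\tag{5}$$
The last step uses $\ln(1+y)\le\ln z+y/z$, valid for $y\ge0$ and $z\ge1$.

**Charge of one client.** We claim that each $v\in\mathcal R_g$ satisfies
$$w_v+\mathrm{bid}_v(f_v)\le\theta\,\mathrm{bid}_v(g)L_v+(2b+1)a_vd_v^*+abx.\tag{6}$$
A retired client has $w_v>0$, so we may define
$$\alpha=\frac{a_vd_v^*}{w_v},\qquad\beta=\frac{a_vd(v,f_v)}{w_v},\qquad\xi=\frac{ax}{w_v},\qquad q=\alpha+\beta+\xi>0.$$
The left side of (6) equals $w_v(b+1-b\beta)$. If $\alpha\ge1$, this is at most $(b+1)a_vd_v^*$, and (6) follows.

Suppose $\alpha<1$. Then $\mathrm{bid}_v(g)=bw_v(1-\alpha)$. Using $a_v\ge a$, we have
$$L_v\ge\ln\frac{w_v-d_v^*+x}{d(v,f_v)+d_v^*+x}\ge\ln\frac{a-1}q.$$
This also holds when $I_v$ is empty, since the first logarithm is then nonpositive. Now $\ln(q/\theta)\le q/\theta-1$ and (4) give $\theta L_v\ge1+1/b-q$. Therefore
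$$\begin{aligned}
\theta\,\mathrm{bid}_v(g)L_v&\ge w_v(1-\alpha)(b+1-bq)\\
&\ge w_v\big(b+1-bq-(b+1)\alpha\big)\\
&=w_v(b+1-b\beta)-(2b+1)a_vd_v^*-abx,
\end{aligned}$$
which proves (6).

**Summing over clusters.** The terms $abx$ sum to at most $C^*$. Moreover,
$$\sum_g|\mathcal R_g|\,\kappa_S(g)\le\kappa_S(X)+\sum_vd_v^*.$$
Sum (6) over $\mathcal R$, apply (5), and add the boundary clients and the first $t^*-1$ steps. Since $\theta\le1$ and $s\ge1$, the lemma follows. □

### 3.3 Robustness Analysis

It remains to show that some affordable $S_\tau$ has small residual cost $\kappa_{S_\tau}(X)$. The adversary can make $S_\tau$ depend on $X$, so we need a comparison that holds for all solutions at once. Define
$$\mathrm{OPT}^\tau(Y)=\min_G\Big\{c(G)+\sum_{v\in Y}\min\{d(v,G),\tau\}\Big\}.$$
Clearly $\mathrm{OPT}^\tau(Y)\le\mathrm{OPT}(Y)$. Also $\mathrm{OPT}^\tau(Y)\le c(G)+h_G(Y)$ for every $G$: add to $G$ a facility attaining $\kappa(v)$ for each $v$ with $h_G(v)=\kappa(v)$. The next lemma is proved in Appendix A.

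**Lemma 3.6 (Uniform comparison).** *Let $Y$ consist of independent draws, each returning at most one point, and let $\nu$ be its mean measure. For every $\tau\in(0,\infty]$, both*
$$\mathbb E\max_{h\in\mathcal H_\tau}\big(h(Y)-2h(\nu)\big)\quad\text{and}\quad\mathbb E\max_{h\in\mathcal H_\tau}\big(h(\nu)-2h(Y)\big)$$
*are at most $4\,\mathbb E[\mathrm{OPT}^\tau(Y)]$.*

**Lemma 3.7 (Residual cost).** *If $\tau$ is the power of two in $[6M,12M)$, then $\mathbb E[\kappa_{S_\tau}(X)]\le432\,\sigma M$.*

*Proof.* **A fixed comparison solution.** Apply Lemma 3.6 to $X$ with an infinite cap and the random function $\kappa_{F^*}$. This gives
$$\mathbb E[c(F^*)+\kappa_{F^*}(\mu)]\le\mathbb E[c(F^*)+2\kappa_{F^*}(X)]+4M\le6M.$$
Hence some fixed set $G$ has $c(G)+\kappa_G(\mu)\le6M\le\tau$.

**From the input to the sample.** If $h\in\mathcal H_\tau$, then $h/12\in\mathcal H_M$. Thus
$$h(\nu)\le h(\nu')+12M\,\mathrm{ex}(\nu,\nu')\qquad\text{for all }\nu,\nu'.\tag{7}$$
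Fix $K,K'>0$, and let $Q=1+K'+\eta+\mathrm{ex}(\hat\mu,K'\mu)$. By (7), $h_G(\hat\mu)\le6K'M+12M\,\mathrm{ex}(\hat\mu,K'\mu)$. Consequently,
$$\mathbb E[h_G(\hat X)]\le h_G(\hat\mu)+12M\eta\le12QM,\qquad
\mathbb E[\mathrm{OPT}^\tau(\tilde X)]\le c(G)+h_G(\hat\mu)\le12QM.$$

**From the sample back to the input.** Let $h=h_{S_\tau}$, a random member of $\mathcal H_\tau$. Lemma 3.4 gives $\mathbb E[h(\hat X)]\le72QM$. Applying (7) and Lemma 3.6 alternately, we obtain
$$\begin{aligned}
\mathbb E[h(\tilde X)]&\le72QM+12M\eta\le84QM,\\
\mathbb E[h(\hat\mu)]&\le2\cdot84QM+4\cdot12QM=216QM,\\
\mathbb E[h(\mu)]&\le216KQM+12M\,\mathrm{ex}(\mu,K\hat\mu),\\
\mathbb E[h(X)]&\le432\big(KQ+\mathrm{ex}(\mu,K\hat\mu)\big)M+4M.
\end{aligned}$$
Taking the infimum over $K,K'$ gives $\mathbb E[h(X)]\le432(\sigma-1)M+4M$.

**Removing the cap.** We use the tail estimate from the proof of Lemma B.3 of Anonymous (2026). Let $Z=\max_i\kappa(v^i)\le\mathrm{OPT}(X)$, and let $p(r)=\sum_i\Pr[\kappa(v^i)>r]$. By independence,
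$$\Pr[Z>r]\ge1-e^{-p(r)}\ge\frac{p(r)}{1+p(r)}.$$
For $r\ge\tau$, Markov's inequality gives $\Pr[Z>r]\le1/6$, and hence $p(r)\le2\Pr[Z>r]$. Therefore
$$\mathbb E\sum_i(\kappa(v^i)-\tau)^+=\int_\tau^\infty p(r)\,dr\le2M.$$
Since $\kappa_{S_\tau}\le h+(\kappa-\tau)^+$, the lemma follows. □

In both proofs below, take $S=S_\tau$ from Lemma 3.7 if $\sigma\le n$, and $S=\varnothing$ otherwise. Since $\kappa(X)\le n\,\mathrm{OPT}(X)$, every $s\ge\min\{\sigma,n\}$ satisfies
$$\mathbb E[\kappa_S(X)]/s\le432M.\tag{8}$$
By line 3, every late client finds $S$ open provided that $T\ge48M/\varepsilon$.

*Proof of Theorem 3.1.* Use the parameters (3), and abbreviate $\mathrm{OPT}(X)$ to $\mathrm{OPT}$.

**Cost of the stretches.** Let $A_t=\sum_{i\le t}d^*_{v_i}$. Add to $F^*$ an optimal solution for the first $t$ arrivals, and reassign those clients to it. The result costs at most $\mathrm{OPT}-A_t+\mathrm{OPT}_t$. Optimality of $F^*$ therefore gives $A_t\le\mathrm{OPT}_t\le U_t$. It follows that
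$$\sum_td_{v_t}^*U_t^{\varepsilon-1}\le\int_0^{A_n}r^{\varepsilon-1}\,dr\le\frac{\mathrm{OPT}^\varepsilon}\varepsilon.$$
(Here and in the next display, $\varepsilon$ is an exponent.) Since $a_{v_t}\le8+(B_n/U_t)^{1-\varepsilon}$,
$$(2b+1)\sum_va_vd_v^*\le\frac{24}\varepsilon\mathrm{OPT}+\frac3{\varepsilon^2}B_n^{1-\varepsilon}\mathrm{OPT}^\varepsilon\le\varepsilon B_n+O_\varepsilon(\mathrm{OPT}).\tag{9}$$
For the last step, distinguish whether $B_n/\mathrm{OPT}$ exceeds $(3/\varepsilon^3)^{1/\varepsilon}$.

**Late clients.** Set
$$s=\max\{16,\min\{\sigma,n\}\},\qquad T=48M/\varepsilon+\varepsilon\lambda(s)\,\mathrm{OPT}.$$
Lemma 3.5 holds for each run, so $T$ may depend on $X$. As $U_t\le3\,\mathrm{OPT}$, every late client has stretch at least
$$a=\max\big\{8,(\varepsilon\lambda(s)/3)^{1-\varepsilon}\big\}.$$
Take $\theta=(1+\varepsilon)/\ln a\le1$. Condition (4) holds because $e(a-1)/\theta\ge a$.

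For fixed $\varepsilon$, we have $\ln a=(1-\varepsilon-o(1))\ln\ln s$ as $s\to\infty$. Since $(1+\varepsilon)/(1-\varepsilon)<1+3\varepsilon$, for all $s\ge16$ we get
$$\theta\ln(abs)\le(1+3\varepsilon)\lambda(s)+O_\varepsilon(1).$$
Lemma 3.5 and (9) now give
$$(1-\varepsilon)B_n\le(1+4\varepsilon)\lambda(s)\,\mathrm{OPT}+O_\varepsilon(M+\mathrm{OPT})+\kappa_S(X)/s.$$
Take expectations, use (8), and recall that the total cost is at most $(1+\varepsilon)B_n$. □

*Proof of Theorem 3.2.* Let $R=R(s)>2$ solve $(R/2)^R=s$, and put $\gamma=\ln(R/2)$. Then $R=(\ln s)/\gamma$ and $\gamma=\ln\ln s-\ln\gamma-\ln2$. Hence
$$\gamma=\ln\ln s-\ln\ln\ln s-\ln2+o(1).\tag{10}$$
For large $s$, run the algorithm with
$$\varepsilon=\gamma^{-2},\qquad b=\gamma-1/\gamma,\qquad a_v=a=1+e^b/b\quad\text{for all }v.$$
Condition (4) holds with equality for $\theta=1/b$. For large $s$, the two main coefficients in Lemma 3.5 satisfy
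$$(2b+1)a=2b+1+Re^{-1/\gamma}\Big(1+\frac1{2b}\Big)=2b+1+R\Big(1-\frac1{2\gamma}+O(\gamma^{-2})\Big)\le R$$
and
$$\theta\ln(abs)=R\gamma/b+O(1)=R\big(1+O(\gamma^{-2})\big).$$
They multiply the optimal connection cost and the optimal opening cost, respectively, and these two costs sum to $\mathrm{OPT}(X)$. Taking $T=48M/\varepsilon$ and using (8), the ratio is at most
$$(1+\gamma^{-2})\Big(R\big(1+O(\gamma^{-2})\big)+O(\gamma^2)\Big)=\frac{\ln s}{\gamma-O(1/\gamma)}.$$
Equation (10) completes the proof. □

## 4 Closing Remarks

The optimal competitive ratio for facility location with noisy samples has leading constant $1$, and deterministic algorithms attain it. Our results are asymptotic, and we have not optimized the additive term $O_\varepsilon(1)$. Two questions remain open. Does randomization improve the second-order term? Can one algorithm, given no error bound, achieve leading factor $1+o(1)$ in place of $1+\varepsilon$?

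## A Omitted Proofs from Section 3

*Proof of Lemma 3.4.* We use the filtering method of Lin & Vitter (1992) and Shmoys et al. (1997). Note that $h_G(z)=\min\{d(z,G),h_\varnothing(z)\}$. Solve the linear program that minimizes $\sum_{z\in\hat X}r_z$ over nonnegative variables, subject to
$$r_z=\sum_fd(z,f)x_{zf}+h_\varnothing(z)q_z,\qquad\sum_fx_{zf}+q_z=1,\qquad x_{zf}\le y_f,\qquad\sum_fc_fy_f\le\tau.$$
Its value is at most $h_G(\hat X)$ whenever $c(G)\le\tau$.

A point with $h_\varnothing(z)\le2r_z$ costs at most $2r_z$ under every solution. For each other point, Markov's inequality shows that $N_z=\{f:d(z,f)\le2r_z\}$ has $y$-mass at least $1/2$. Scan these points in nondecreasing order of $r_z$. Select $z$ if $N_z$ is disjoint from the sets of all previously selected points. Let $S_\tau$ contain a cheapest facility from each selected set.

The facility chosen for $z$ costs at most $2\sum_{f\in N_z}c_fy_f$. By disjointness, $c(S_\tau)\le2\tau$. For every scanned $z$, the set $N_z$ meets a selected set $N_{z'}$ with $r_{z'}\le r_z$. Hence $d(z,S_\tau)\le2r_z+4r_{z'}\le6r_z$. □

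*Proof of Lemma 3.6.* Let $Y'$ be an independent copy of $Y$. By Jensen's inequality and symmetry, both quantities in the lemma are at most
$$\mathbb E\max_{h\in\mathcal H_\tau}\big(h(Y)-2h(Y')\big).$$
Condition on the unordered pair of outcomes at each index. Independent fair coins then decide which member of each pair belongs to $Y$.

Fix an optimal set $G$ for $\mathrm{OPT}^\tau(Y\cup Y')$, and assign every point with $d(v,G)<\tau$ to a nearest member of $G$. These choices do not depend on the coins. Let $N_g$ and $N_g'$ count the points of $Y$ and $Y'$ assigned to $g$.

Every $h\in\mathcal H_\tau$ is $1$-Lipschitz, takes values in $[0,\tau]$, and satisfies $h(g)\le\kappa(g)\le c_g$. Therefore
$$h(Y)-2h(Y')\le2\sum_{v\in Y\cup Y'}\min\{d(v,G),\tau\}+\sum_{g\in G}c_g(N_g-2N_g')^+.\tag{11}$$
The right side does not depend on $h$.

The total $m=N_g+N_g'$ is fixed by the conditioning. The difference $\Delta=N_g-N_g'$ is a sum of at most $m$ independent uniform signs, so $\mathbb E[\Delta^2]\le m$. For $m>0$,
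$$(N_g-2N_g')^+=\frac{(3\Delta-m)^+}2\le\frac{9\Delta^2}{8m},$$
which has expectation at most $9/8$. The right side of (11) thus has conditional expectation at most
$$2\,\mathrm{OPT}^\tau(Y\cup Y')\le2\,\mathrm{OPT}^\tau(Y)+2\,\mathrm{OPT}^\tau(Y').$$
Taking expectations proves the lemma. □

## B Lower Bounds

*Proof of Theorem 3.3.* Let $n=\lfloor\ell/2\rfloor$. Any fixed sequence of $n$ clients arises from point distributions. A sample consisting of $n$ copies of one fixed point has error at most $\ell$ in either model, and it reveals only $n$. It therefore suffices to prove lower bounds for algorithms that know $n$ and have no sample. This also proves the last sentence of the theorem.

**The metric.** Take a complete $N$-ary tree of depth $H$, and attach one leaf below each vertex of depth $H$. A vertex of depth $j\le H$ has height $r_j=m^{-j}$, where $m\ge2$, and the leaves have height $0$. Edge lengths are differences of heights. The candidate facilities are the leaves, each with opening cost $1$.

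A vertex of depth $1\le j\le H$ is at distance $r_j$ from the leaves below it. It is at distance at least $2r_{j-1}-r_j=(2m-1)r_j$ from all other leaves.

Both inputs follow a path $u_0,u_1,\dots$ from the root, with the clients of phase $j\ge1$ located at $u_j$. The comparison solution opens one leaf $g$ below the end of the path. We pad the input to length $n$ with clients at $g$, which cost this solution nothing.

**Randomized algorithms.** Set $m=\lceil\ln n\rceil$, $H=\lfloor\ln n/\ln m\rfloor$, and $N=H^3$. Choose the path uniformly at random, and present $m^{j-1}$ clients in phase $j$, for $j=1,\dots,H$. There are at most $m^H\le n$ such clients, and $\mathrm{OPT}\le1+H/m$.

Call a run *lucky* if, for some $j$, one of its first $H$ facilities is opened before phase $j$ and lies below $u_j$. Given the history before phase $j$, the vertex $u_j$ is a uniform child of $u_{j-1}$. So a run is lucky with probability at most $H^2/N=1/H$.

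Consider a run that is not lucky. If it opens more than $H$ facilities, it pays at least $H$. Otherwise, every phase $j$ begins with no open facility below $u_j$. The algorithm then either opens a facility during that phase or pays at least $m^{j-1}(2m-1)r_j\ge1$ for connections. Again it pays at least $H$.

The expected cost is thus at least $H-1$, and the same holds for some fixed path. Since $H=\ln n/\ln\ln n-O(1)$, the ratio is at least
$$\frac{H-1}{1+H/m}\ge\frac{\ln n}{\ln\ln n+1}-O(1)=\frac{\ln\ell}{\ln\ln\ell+1}-O(1).$$

**Deterministic algorithms.** Let $R=R(\ell)$ be as in the proof of Theorem 3.2, and put $k=\lfloor R\rfloor-3$. For large $\ell$ we have $k\ge3$. Set $H=N=k$ and $m=(k+1)/2$.

We build a fixed input by simulating the algorithm, stopping as soon as it has $k$ open facilities. At the start of phase $j$, fewer than $k$ facilities are open. We can therefore choose a child $u_j$ of $u_{j-1}$ with no open facility below it. Present clients at $u_j$ until the algorithm opens a facility below it. If $\lceil km^j\rceil$ clients arrive without such an opening, stop.

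Each completed phase opens a new facility, so there are at most $k$ phases. The number of clients before padding is at most
$$3km^k\le\tfrac12\Big(\frac{k+3}2\Big)^{k+3}\le\frac\ell2.$$

The clients that complete a phase have total distance to $g$ at most $\sum_{j\ge1}m^{-j}=2/(k-1)$. Let $A$ be the total distance of the other clients to $g$. Each of those clients pays at least $2m-1=k$ times its distance to $g$. So the algorithm's connection cost is at least $kA$, while $\mathrm{OPT}\le1+A+2/(k-1)$.

If we stopped because $k$ facilities were open, the ratio is at least
$$\frac{k(1+A)}{1+A+2/(k-1)}\ge\frac{k(k-1)}{k+1}\ge k-2.$$
Otherwise $A\ge k$, and the ratio is at least $kA/(A+2)\ge k-2$. In both cases it is at least $R(\ell)-6$, and (10) gives the stated expansion. □
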